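# A Converse to Shannon's Inclusion Theorem via Side Channels and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shannon proved that a discrete memoryless channel (DMC) which includes another is at least as good for every code, and Karmazin showed that the converse fails. This paper shows that the converse holds, for all DMCs, once the comparison allows an arbitrary side channel and feedback. Specifically, $K_1$ includes $K_2$ if and only if, for every message distribution and every DMC $L$, feedback coding over $K_1$ followed by $L$ is at least as reliable as over $K_2$ followed by $L$. The largest difference in error probability is bounded from both sides in terms of the Shannon deficiency. Without feedback, the comparison is equivalent to a strictly weaker single-letter condition. This condition can be checked by a linear program, and it is the weakest one that implies Shannon's conclusion and is preserved by channel products. Versions for equiprobable messages are given when $K_1$ has zero-error capacity zero. Finally, with no side channel, the comparison over all block lengths is shown to contain the threshold problem for zero-error capacity.

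## I. Introduction

Channel inclusion [1] orders DMCs by simulation: $K_1$ includes $K_2$ if $K_2$ can be obtained from $K_1$ by jointly randomized processing of the input and output. Its importance comes from Shannon's theorem that, at every block length and for every message distribution, the including channel has the smaller optimal error probability. This operational relation is known as being *better in the Shannon sense* [2, p. 116]. Shannon's question of whether it implies inclusion was answered negatively by Karmazin [3]. Zhang and Tepedelenlioğlu [4] recall this gap in their study of analytical and numerical tests for inclusion.

Two questions remain. Is there a comparison by message error probability that captures inclusion exactly? And how far can inclusion be weakened while keeping Shannon's conclusion?

Existing characterizations use more general objectives than error probability. Blackwell [5] characterized output degradation through arbitrary decision problems. Raginsky [6] developed a deficiency theory for inclusion, and Nasser [7] characterized inclusion through games with arbitrary payoff matrices; see also [8]. Buscemi [9] characterized degradation through guessing probabilities, with the randomized encoding prescribed and common to both channels. In a coding problem the encoder knows the message and is optimized separately for each channel, and the only objective is to recover the message. To our knowledge, no characterization of inclusion by such problems has been given.

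In this paper, we answer both questions by placing an arbitrary second DMC, called the side channel, next to the channel being tested. With feedback, the resulting comparison is exactly inclusion (Theorem 1). Without feedback, it is a weaker single-letter ordering (Theorem 2). Both results hold for all finite DMCs and, like Shannon's theorem, concern arbitrary message distributions. As in [5]–[7], the proofs begin with a minimax argument. The new step is a construction of side channels that turn the resulting payoff into an error probability, even though the encoder may use the side channel in any way it likes.

Section II fixes the notation. Section III states the two converses and compares the orderings. Section IV considers equiprobable messages and the absence of a side channel, and Section V concludes. The longer proofs are in the appendices.

## II. Notations and Preliminaries

A DMC is a finite row-stochastic matrix $K$ with entries $K(y|x)$. The $n_1\times m_1$ DMC $K_1$ has input and output alphabets $\mathcal X,\mathcal Y$. The $n_2\times m_2$ DMC $K_2$ has alphabets $\mathcal U=\{1,\dots,n_2\}$ and $\mathcal V$. The noiseless DMC on $k$ symbols is $I_k$, and the Kronecker product $K\otimes L$ describes parallel use. A stochastic matrix with entries in $\{0,1\}$ is called *pure*, and represents a map between alphabets.

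**Definition 1** ([1]). $K_1$ *includes* $K_2$, written $K_1\supseteq K_2$, if
$$K_2=\sum_\alpha g_\alpha R_\alpha K_1T_\alpha \tag{1}$$
for some probability vector $\mathbf g$ and stochastic matrices $R_\alpha,T_\alpha$.

These matrices can be taken pure, so the $n_2\times m_2$ DMCs included in $K_1$ form a polytope. We normalize the Shannon deficiency [6] as
$$\delta_S(K_1,K_2)=\min_{K\subseteq K_1}\ \max_{u}\ \frac12\sum_v|K(v|u)-K_2(v|u)| .$$
It vanishes exactly when $K_1\supseteq K_2$.

For a distribution $\pi$ on a finite message set $\mathcal M$, the optimal error probability over $K$ is
$$P_e(K,\pi)=1-\max_{f}\sum_y\max_{i\in\mathcal M}\pi(i)K(y|f(i)),$$
where $f$ ranges over maps from $\mathcal M$ to the inputs of $K$.

**Definition 2.** $K_1$ is *better in the Shannon sense* than $K_2$ if $P_e(K_1^{\otimes N},\pi)\le P_e(K_2^{\otimes N},\pi)$ for all $N$ and all $\pi$.

**Definition 3.** A *feedback code* for a pair of DMCs $(K,L)$ sends $f(i)$ over $K$ when the message is $i$. The output $y$ is fed back, and the encoder then sends $h(i,y)$ over $L$. The decoder estimates $i$ from both outputs. The smallest error probability is denoted by $P_e^{\rm fb}(K,L,\pi)$.

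Feedback codes for longer sequences of DMCs are defined in the same way. Randomizing a code does not reduce these optimal error probabilities. If $h$ may not depend on $y$, the optimum is $P_e(K\otimes L,\pi)$.

The largest advantages of $K_2$ over $K_1$, with and without feedback, are
$$\Delta^{\rm fb}(K_1,K_2)=\sup_{L,\pi}\big[P_e^{\rm fb}(K_1,L,\pi)-P_e^{\rm fb}(K_2,L,\pi)\big],$$
$$\Delta(K_1,K_2)=\sup_{L,\pi}\big[P_e(K_1\otimes L,\pi)-P_e(K_2\otimes L,\pi)\big].$$
Both are non-negative, as a single message shows.

Finally, for a non-negative vector $\mathbf w$ indexed by the inputs of $K$, let
$$\phi_K(\mathbf w)=\sum_y\max_x w(x)K(y|x).$$
For a probability vector $\mathbf w$, this is the probability of correctly guessing the input from the output.

## III. Coding Conditions for Channel Inclusion

### A. The Converse with Feedback

Our main result is the following.

**Theorem 1.** *For all DMCs $K_1$ and $K_2$,*
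$$\frac{\delta_S(K_1,K_2)^2}{4n_1n_2m_2}\ \le\ \Delta^{\rm fb}(K_1,K_2)\ \le\ \delta_S(K_1,K_2). \tag{2}$$
*In particular, $K_1\supseteq K_2$ if and only if $P_e^{\rm fb}(K_1,L,\pi)\le P_e^{\rm fb}(K_2,L,\pi)$ for every DMC $L$ and every message distribution $\pi$.*

*Proof:* See Appendix A.

The upper bound is Shannon's argument, and it applies to any finite sequence of DMCs used with feedback. Thus $K_1$ can replace $K_2$ in every point-to-point feedback scheme over independent DMCs exactly when $K_1\supseteq K_2$.

The lower bound shows that the failure of inclusion is visible at a scale polynomial in the deficiency and the alphabet sizes. It is not a zero-error effect. For fixed alphabets the error probabilities are continuous in $L$, so a separating $L$ can be chosen with all entries positive.

### B. The Converse without Feedback

Let $R_\alpha$ range over all pure $n_2\times n_1$ matrices, and let $f_\alpha:\mathcal U\to\mathcal X$ be the corresponding maps.

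**Definition 4.** $K_1$ *weakly includes* $K_2$, written $K_1\succeq K_2$, if there is a probability vector $\mathbf g$ such that
$$\phi_{K_2}(\mathbf w)\le\sum_\alpha g_\alpha\,\phi_{R_\alpha K_1}(\mathbf w)\qquad\text{for all }\mathbf w\ge\mathbf 0. \tag{3}$$
The *weak deficiency* is
$$\delta_W(K_1,K_2)=\min_{\mathbf g}\max_{\mathbf w}\Big[\phi_{K_2}(\mathbf w)-\sum_\alpha g_\alpha\phi_{R_\alpha K_1}(\mathbf w)\Big],$$
where $\mathbf g$ and $\mathbf w$ are probability vectors.

Point masses $\mathbf w$ show that $\delta_W\ge0$, and $\delta_W=0$ exactly when $K_1\succeq K_2$. Since $\phi_K$ is convex in $K$ and cannot increase under output processing, (1) implies (3). With a fixed encoder, comparing the functions $\phi_K$ gives the min-entropy leakage ordering of quantitative information flow [10]. Definition 4 combines that comparison with Shannon's input randomization.

**Theorem 2.** *For all DMCs $K_1$ and $K_2$,*
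$$\frac{\delta_W(K_1,K_2)}{n_2}\ \le\ \Delta(K_1,K_2)\ \le\ \delta_W(K_1,K_2). \tag{4}$$
*In particular, $K_1\succeq K_2$ if and only if $P_e(K_1\otimes L,\pi)\le P_e(K_2\otimes L,\pi)$ for every DMC $L$ and every $\pi$.*

*Proof:* See Appendix B.

Condition (3) can be checked in finite terms. For a decoder $d:\mathcal V\to\mathcal U$, let $s_d(u)=\sum_{v:d(v)=u}K_2(v|u)$. Then $K_1\succeq K_2$ if and only if there are a probability vector $\mathbf g$ and numbers $t_d(u,\alpha,y)\ge0$ such that, for every $d$,
$$\sum_u t_d(u,\alpha,y)=g_\alpha\quad\forall\alpha,y,\qquad\quad \sum_{\alpha,y}t_d(u,\alpha,y)K_1(y|f_\alpha(u))\ge s_d(u)\quad\forall u. \tag{5}$$
Indeed, $\phi_{K_2}(\mathbf w)=\max_d\langle\mathbf w,\mathbf s_d\rangle$. The right side of (3) is the maximum of $\langle\mathbf w,\cdot\rangle$ over the polytope of vectors appearing on the left of the inequality in (5). The equivalence follows by hyperplane separation.

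So weak inclusion is a linear feasibility problem, of exponential size. In words, one randomized encoder for $K_1$ must match the success probabilities of every decoder for $K_2$, input by input.

**Corollary 1.** *Weak inclusion is transitive and is preserved under products with a common DMC. If $K_1\succeq K_2$, then $K_1^{\otimes N}\succeq K_2^{\otimes N}$ for all $N$, and $K_1$ is better in the Shannon sense than $K_2$. Conversely, any relation between DMCs that is preserved under products with a common DMC, and that implies $P_e(K_1,\pi)\le P_e(K_2,\pi)$ for all $\pi$, implies weak inclusion.*

*Proof:* By Theorem 2, weak inclusion is the relation $\Delta=0$. This relation is transitive and is preserved under products with a common DMC. Replace the $N$ factors one at a time, and take $L=I_1$ for the Shannon-sense claim. Any relation with the two stated properties forces $\Delta=0$. ∎

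The statement about powers is the counterpart of [4, Theorem 1]. The next corollary gives cases in which Theorem 1 needs no feedback.

**Corollary 2.** *If $K_2$ has two inputs or two outputs, then $K_1\succeq K_2$ if and only if $K_1\supseteq K_2$.*

*Proof:* Let $n_2=2$ and let $\mathbf g$ satisfy (3). The DMC $A(\alpha,y|u)=g_\alpha K_1(y|f_\alpha(u))$ has $\phi_A\ge\phi_{K_2}$. For two DMCs with the same binary input, this inequality implies $K_2=AT$ for some stochastic $T$ [5], which is (1). If $m_2=2$, then $K_2$ and the DMC formed by its two extreme rows include each other, and the first case applies. ∎

### C. Comparison of the Orderings

We now have
$$K_1\supseteq K_2\ \Longrightarrow\ K_1\succeq K_2\ \Longrightarrow\ K_1\text{ is better in the Shannon sense than }K_2 .$$
Karmazin's result says that the two ends differ. The following examples show that both implications are strict.

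*Example 1.* Let
$$K=\frac12\begin{bmatrix}1&1&0&0\\0&0&1&1\\1&0&1&0\\1&0&0&1\end{bmatrix}.$$
The first two rows give $K\supseteq I_2$. Since $\max(a,b,c)+a\le\max(a,b)+\max(a,c)$,
$$2\phi_K(\mathbf w)\le[\max(w_1,w_3)+\max(w_2,w_4)]+[\max(w_1,w_4)+\max(w_2,w_3)].$$
Each bracket corresponds to a pure encoder for $I_2$, so $I_2\succeq K$.

However, $I_2\not\supseteq K$. In (1), each term of positive weight would be a pure matrix with at most two nonzero columns, supported inside the support of $K$. Some term must use column 2, which is available only to row 1. Rows 2, 3 and 4 would then need a common column, and they have none.

Thus $K$ has exactly the optimal error probabilities of a noiseless bit, at every block length and in parallel with every DMC. By Theorem 1, a side channel with feedback tells the two apart.

*Example 2.* The same separation occurs with three inputs and positive entries. For $0\le\tau<1$, let
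$$A_\tau=\frac1{2+\tau}\begin{bmatrix}\tau&1&1\\1&\tau&1\\1&1&\tau\end{bmatrix},\qquad B_\tau=\frac1{4+2\tau}\begin{bmatrix}3&1&\tau&\tau\\3&\tau&1&\tau\\3&\tau&\tau&1\end{bmatrix}.$$
Replacing two columns by their entrywise maximum and minimum cannot increase $\phi$. Applying this to the three pairs of columns of $A_\tau$ gives $\phi_{B_\tau}\le\phi_{A_\tau}$, so $A_\tau\succeq B_\tau$.

Over $B_0$, each input is identified with certainty with probability $1/4$, for a total of $3/4$. A pure encoding for $A_0$ can identify an input only if it merges the other two, so it achieves a total of at most $1/2$. Hence $A_0\not\supseteq B_0$. Since inclusion is a closed condition, $A_\tau\not\supseteq B_\tau$ for all small $\tau>0$.

*Example 3.* Let the inputs of $K$ be the six edges of the complete graph on four vertices, and let the output be a random endpoint. Such subset channels were used in [11] to study channel simulation. The column maxima of $K^{\otimes N}$ sum to $2^N$, so the success probabilities of all messages in a code sum to at most $2^N$. The overall success probability is therefore at most the mass of the $2^N$ likeliest messages, which $I_2^{\otimes N}$ achieves. Hence $I_2$ is better in the Shannon sense than $K$.

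If $\mathbf w$ is the indicator of an edge set covering all vertices, then $\phi_K(\mathbf w)=2$. So $I_2\succeq K$ would require a two-coloring of the edges that splits all three perfect matchings and all four stars. Splitting the matchings makes one color class a star, which is a contradiction. By Theorem 2, being better in the Shannon sense is not preserved under products with a common DMC.

## IV. Restricted Coding Problems

The proofs of Theorems 1 and 2 use non-uniform message distributions. These can be removed when $K_1$ has zero-error capacity zero, for example when all its entries are positive.

**Theorem 3.** *Suppose that any two rows of $K_1$ are positive in a common column.*

*(a) $K_1\succeq K_2$ if and only if $P_e(K_1\otimes L,\pi)\le P_e(K_2\otimes L,\pi)$ for every DMC $L$ and every uniform $\pi$.*

*(b) $K_1\supseteq K_2$ if and only if, for all DMCs $L_0,L$ and every uniform $\pi$, the optimal error probability of feedback codes for $(L_0,K_1,L)$ is at most that for $(L_0,K_2,L)$.*

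*Without the assumption on $K_1$, statement (a) is false.*

*Proof:* See Appendix C.

One may also ask for a characterization of Definition 2 itself, which has no side channel. We do not obtain one. The next theorem shows that any such characterization must also decide the threshold problem for zero-error capacity [12].

**Theorem 4.** *Let $K$ have $n$ inputs and smallest positive entry $c$, and let $1\le k\le n$ be an integer. Let $E$ be the erasure channel with $16n^2$ inputs and erasure probability $(c/4n)^2$. Then $I_k\otimes E$ is better in the Shannon sense than $K$ if and only if the zero-error capacity of $K$ is at most $\log k$.*

*Proof:* See Appendix D.

## V. Conclusions

Shannon's inclusion ordering has an exact meaning in terms of message error probability. It is the condition under which one DMC can replace another in every feedback code with an arbitrary side channel and message distribution. Without feedback, the exact condition is weak inclusion, which is single-letter and is the weakest product-preserved condition yielding Shannon's conclusion. The side channels constructed here are large. It is open whether small ones suffice, and whether the lower bounds in (2) and (4) can be improved.

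## Appendix A: Proof of Theorem 1

**Upper bound.** Let $K=\sum_\alpha g_\alpha R_\alpha K_1T_\alpha$, with pure matrices, attain $\delta=\delta_S(K_1,K_2)$. Take a feedback code for any sequence of DMCs, one of which is $K_2$. Draw $\alpha$ according to $\mathbf g$ and use $R_\alpha K_1T_\alpha$ in place of $K_2$. Both terminals can compute the simulated output from $\alpha$ and the output of $K_1$.

Given the past, the law of the simulated output is within $\delta$ of the original in total variation. The error probability therefore grows by at most $\delta$, and some value of $\alpha$ is no worse than the average.

**A separating payoff.** For the lower bound, write $n=n_2$ and $m=m_2$. Assume $\delta>0$, so that $m\ge2$. The maximum over $u$ of the total variation distance equals the maximum of
$$\sum_{u,v}p(u)\ell(u,v)\,[K_2(v|u)-K(v|u)]$$
over probability vectors $\mathbf p$ and functions $\ell$ with values in $[0,1]$. The arrays $p(u)\ell(u,v)$ form a compact convex set. By the minimax theorem, there are $\mathbf p$ and $\ell$ with
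$$\sum_{u,v}p(u)\ell(u,v)\,[K_2(v|u)-K(v|u)]\ge\delta\qquad\text{for all }K\subseteq K_1. \tag{6}$$

**Layered messages.** Fix an integer $B\ge2$. Let $\mathcal M$ be the disjoint union of layers $\mathcal M_1,\dots,\mathcal M_n$ with $|\mathcal M_u|=B^u$. Write $u(i)$ for the layer of $i$, and set
$$\pi(i)=p(u(i))/B^{u(i)}. \tag{7}$$
Each message has probability at most $1/B$, and the layers below $u$ contain at most $2B^{u-1}$ elements in total. Let $k_y=\max_xK_1(y|x)$, so that $\sum_yk_y\le n_1$.

**The side channel.** Put
$$\epsilon=\frac{\delta}{2n_1nm}\le\frac1{2n},\qquad e(u,v)=\frac{u-1}{2n}+\epsilon\,(1-\ell(u,v)).$$
Then $(u-1)/(2n)\le e(u,v)\le u/(2n)\le1/2$.

The inputs of $L$ are the pairs $(v,j)\in\mathcal V\times\mathcal M$. We call $v$ the *option*. On input $(v,j)$ the channel acts as follows.

- With probability $e(u(j),v)$, it outputs a single common erasure symbol.
- With probability $1/2$, it draws $v'$ uniformly from $\mathcal V\setminus\{v\}$, a layer $u'$ uniformly, and $j'$ uniformly from $\mathcal M_{u'}$. It outputs the unordered pair $\{(v,j),(v',j')\}$.
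- Otherwise, it outputs $(v,j)$.

A given pair with $j'\in\mathcal M_{u'}$ thus has probability $c/B^{u'}$, where $c=1/(2n(m-1))$.

The erasure probabilities will discourage a message from using a higher layer, and the lower layers are too small to matter. The pair outputs will discourage different messages from using different options.

**A code for $(K_2,L)$.** For message $i$, send $u(i)$. After the output $v$, send $(v,i)$. The decoder knows $v$, so it recovers $i$ from any output other than an erasure. Therefore
$$P_e^{\rm fb}(K_2,L,\pi)\le\sum_{u,v}p(u)K_2(v|u)e(u,v). \tag{8}$$

**All codes for $(K_1,L)$.** Take any encoder $(f,h)$ and fix $y$ with $k_y>0$. Let $w(i)=\pi(i)K_1(y|f(i))$, and note that
$$w(i)\le p(u(i))\,k_y/B^{u(i)}. \tag{9}$$

For each input of $L$ used after $y$, choose a message of largest weight among those sent on it, and call it a *leader*. We may assume that the decoder outputs only leaders. A leader $i$ sent on $(v,j)$ is *promoted* if $u(j)<u(i)$, *regular* if $u(j)=u(i)$, and *demoted* otherwise.

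Let $W_v$ be the total weight of the regular leaders with option $v$. Let $v_y$ maximize $W_v$, and put $r=\sum_{v\ne v_y}W_v$. We bound the probability $\mathrm{Err}_y$ that the first output is $y$ and an error occurs.

At most $2mB^{u-1}$ messages of layer $u$ are promoted leaders. By (9), the promoted leaders have total weight at most $2mk_y/B$. The message decoded from an erasure has weight at most $k_y/B$. Discard all these messages. Each remaining message $i$ falls into one of three cases.

- If $i$ is not a leader, it is always in error.
- If $i$ is demoted, it is erased with probability at least $u(i)/(2n)\ge e(u(i),v_y)$.
- If $i$ is regular with option $v$, it is erased with probability $e(u(i),v)$. For $v\neq v_y$ this is at least $e(u(i),v_y)-\epsilon$.

These errors contribute at least
$$\sum_{i\in\mathcal M} w(i)e(u(i),v_y)-\epsilon r-(2m+1)k_y/B. \tag{10}$$

Next, let $i,i'$ be regular leaders with different options. The output of $L$ consisting of their two inputs occurs jointly with $y$ and $i$ with probability $cw(i)/B^{u(i')}$. It occurs jointly with $y$ and $i'$ with probability $cw(i')/B^{u(i)}$. By (9), both numbers are at least $cw(i)w(i')/k_y$, and at least one of the two events is an error.

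These errors are distinct for distinct pairs of leaders, and none was counted in (10). With $W=\sum_vW_v$, they contribute at least
$$\frac c{2k_y}\sum_vW_v(W-W_v)\ \ge\ \frac{cWr}{2k_y}\ \ge\ \frac{cr^2}{2k_y}. \tag{11}$$
Since $cr^2/(2k_y)-\epsilon r\ge-\epsilon^2k_y/(2c)\ge-\epsilon^2nm\,k_y$, adding (10) and (11) gives
$$\mathrm{Err}_y\ge\sum_iw(i)e(u(i),v_y)-\epsilon^2nm\,k_y-(2m+1)k_y/B. \tag{12}$$

Let $R(x|u)$ be the fraction of $\mathcal M_u$ that $f$ maps to $x$. Let $T$ be the pure matrix of $y\mapsto v_y$, with $v_y$ arbitrary when $k_y=0$. Then $K=RK_1T\subseteq K_1$. Summing (12) over $y$, the error probability of the code is at least
$$\sum_{u,v}p(u)K(v|u)e(u,v)-\epsilon^2n_1nm-(2m+1)n_1/B .$$
Subtracting (8) and using (6), we obtain
$$\Delta^{\rm fb}(K_1,K_2)\ge\epsilon\delta-\epsilon^2n_1nm-\frac{(2m+1)n_1}{B}=\frac{\delta^2}{4n_1nm}-\frac{(2m+1)n_1}{B}.$$
Letting $B\to\infty$ completes the proof. ∎

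## Appendix B: Proof of Theorem 2

Write $\delta=\delta_W(K_1,K_2)$ and $n=n_2$.

**Upper bound.** Let $(f,h)$ be an encoder for $K_2\otimes L$. For each output $z$ of $L$, define
$$w_z(u)=\max\{\pi(i)L(z|h(i)):f(i)=u\},$$
with an empty maximum equal to zero. The optimal decoder succeeds with probability $\sum_z\phi_{K_2}(\mathbf w_z)$, and $\sum_{z,u}w_z(u)\le1$.

The encoder $(f_\alpha\circ f,h)$ for $K_1\otimes L$ succeeds with probability $\sum_z\phi_{R_\alpha K_1}(\mathbf w_z)$. Average over $\alpha$ with the vector $\mathbf g$ attaining $\delta$. By homogeneity of $\phi$, the average success probability is smaller by at most $\delta$, and some $\alpha$ is no worse than the average.

**Separating side information.** Consider the vectors $\big(\phi_{K_2}(\mathbf w)-\phi_{R_\alpha K_1}(\mathbf w)\big)_\alpha$ as $\mathbf w$ ranges over the probability simplex. Their convex hull is compact. By the minimax theorem, it contains a point whose coordinates are all at least $\delta$.

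Write this point as a finite convex combination and absorb the coefficients into the $\mathbf w$'s. We obtain finitely many vectors $\mathbf w_t\ge\mathbf 0$ with $\sum_{t,u}w_t(u)=1$ and
$$\sum_t\phi_{R_\alpha K_1}(\mathbf w_t)\le\sum_t\phi_{K_2}(\mathbf w_t)-\delta\qquad\text{for every }\alpha. \tag{13}$$
Write $w_t(u)=p(u)S(t|u)$, with $\mathbf p$ a probability vector and $S$ stochastic. Use the layered messages (7) for this $\mathbf p$.

**The side channel.** The input alphabet of $L$ is $\mathcal M$. On input $j\in\mathcal M_u$ it acts as follows.

- With probability $(u-1)/n$, it outputs a common erasure symbol.
- With probability $1/n$, it outputs a list $(t,j_1,\dots,j_n)$. Here $j_u=j$, the index $t$ has law $S(\cdot|u)$, and $j_{u'}$ is uniform on $\mathcal M_{u'}$ for $u'\ne u$, all independently.
- With probability $1-u/n$, it outputs $j$.

Let $\Pi=\prod_uB^u$. Suppose a message $i\in\mathcal M_u$ is sent on an input $j\in\mathcal M_u$. Then the joint probability of $i$ and any given list with index $t$ and $j_u=j$ is
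$$w_t(u)/(n\Pi). \tag{14}$$

**A code for $K_2\otimes L$.** Send $(u(i),i)$ for message $i$. By (14), the success probability is at least
$$\sum_up(u)(1-u/n)+\frac1n\sum_t\phi_{K_2}(\mathbf w_t). \tag{15}$$

**All codes for $K_1\otimes L$.** For an encoder $(f,h)$, the optimal success probability is
$$\sum_{y,z}\max_i\pi(i)K_1(y|f(i))L(z|h(i)).$$
Call $i$ promoted, regular or demoted according as $u(h(i))$ is less than, equal to or greater than $u(i)$. Bound the maximum by the sum of the maxima over these three groups. With $k_y$ as in Appendix A, the contributions are as follows.

1. The erasure output contributes at most $\sum_yk_y/B\le n_1/B$.
2. Promoted messages of layer $u$ use at most $2B^{u-1}$ inputs of $L$. Each such input contributes at most $p(u)B^{-u}\sum_yk_y$. The total is at most $2n_1/B$.
3. A demoted message $i$ escapes erasure with probability at most $1-u(i)/n$. A regular message produces the third type of output with probability $1-u(i)/n$. Together these contribute at most $\sum_up(u)(1-u/n)$.

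It remains to treat regular messages on list outputs. For $j\in\mathcal M_u$, let $G_u(j,y)$ be the largest value of $K_1(y|f(i))$ over messages $i\in\mathcal M_u$ with $h(i)=j$, or zero if there are none. By (14), the remaining contribution is
$$\frac1n\sum_{t,y}\mathbb E\,\max_uw_t(u)\,G_u(J_u,y), \tag{16}$$
where the $J_u$ are independent and uniform on $\mathcal M_u$.

For each $y$ and each $\theta>0$,
$$\#\{j\in\mathcal M_u:G_u(j,y)\ge\theta\}\le\#\{i\in\mathcal M_u:K_1(y|f(i))\ge\theta\},$$
because $h$ maps a subset of the second set onto the first. Hence $G_u(J_u,y)$ is stochastically dominated by $K_1(y|f(J_u))$. By independence across $u$, replacing the former by the latter cannot decrease (16).

For each realization of $(J_1,\dots,J_n)$, the map $u\mapsto f(J_u)$ is one of the $f_\alpha$. By (13), the quantity (16) is therefore at most $\frac1n\big[\sum_t\phi_{K_2}(\mathbf w_t)-\delta\big]$.

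Comparing with (15) gives $\Delta(K_1,K_2)\ge\delta/n-3n_1/B$. Letting $B\to\infty$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

The "only if" parts follow from the upper bounds in Appendices A and B. Suppose now that weak inclusion fails in case (a), or that inclusion fails in case (b). Theorem 2 or Theorem 1 provides $L$ and $\pi$ for which $K_2$ is strictly better. By continuity, we may take all entries of $L$ positive.

Let $\omega>0$ be the product of the least overlap $\sum_y\min\{K_1(y|x),K_1(y|x')\}$ of two rows of $K_1$ and the corresponding quantity for $L$. Let $M=|\mathcal M|$. For $0<\gamma<1$, let $L_0$ have input alphabet $\mathcal M$. It erases input $i$ with probability $\gamma\pi(i)$ and otherwise outputs $i$. Use $M$ equiprobable messages, with the side channel $L_0\otimes L$ in case (a).

If the encoder for $L_0$ is a bijection, rename the messages so that it is the identity. An erasure then has probability $\gamma/M$, and given an erasure the message has law $\pi$. The optimal error probability is $\gamma/M$ times that of the original problem. So $K_2$ is strictly better among such codes, with error probability at most $\gamma/M$.

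Otherwise, two messages share an input of $L_0$. The error probability with $K_1$ is then at least $(1-\gamma)\omega/M$, with or without feedback. For small $\gamma$ this exceeds $\gamma/M$, which proves (a) and (b).

For the last claim, take $K_1=I_6$. Let the inputs of $K_2$ be the 5-subsets of $\{1,\dots,15\}$, and let the output be a uniform element of the input. Apply (3) to the indicator of two disjoint inputs. This shows that every $f_\alpha$ of positive weight separates all disjoint pairs, and so is a proper 6-coloring of the Kneser graph $KG(15,5)$. That graph has chromatic number $15-2\cdot5+2=7$ [13]. Hence $I_6\not\succeq K_2$.

Now fix $L$. Let $s(a)$ be the largest sum of the success probabilities of $a$ messages sent over $L$, with $s(0)=0$. Deleting the worst message shows that $\sigma(a)=s(a)/a$ is non-increasing; put $\sigma(0)=1$.

Consider a code for $K_2\otimes L$ with $M$ messages, and let $a_v$ count the messages whose subset contains $v$. The sum of its success probabilities is at most $\frac15\sum_vs(a_v)$, and the $a_v$ have average $M/3$. A distribution with this mean is a mixture of distributions on at most two points with the same mean. So there are integers $a\le M/3\le a'$ and $\theta\in[0,1]$, with $\theta a+(1-\theta)a'=M/3$, for which the sum is at most
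$$3\theta s(a)+3(1-\theta)s(a')\le3a\,\sigma(a)+(M-3a)\,\sigma(a').$$

Over $I_6\otimes L$, form three groups of $a$ messages, and divide the rest into three groups of size at most $\lceil M/3\rceil\le a'$. Send the group index over $I_6$ and use an optimal code for $L$ within each group. This achieves at least the right side. Thus $I_6\otimes L$ is at least as good as $K_2\otimes L$ for every $L$ and every uniform $\pi$. ∎

## Appendix D: Proof of Theorem 4

Suppose the zero-error capacity of $K$ exceeds $\log k$. Then for some $N$, the DMC $K^{\otimes N}$ has a zero-error code with more than $k^N$ words. The DMC $(I_k\otimes E)^{\otimes N}$ has no such code, since all uses of $E$ may be erased. So $I_k\otimes E$ is not better in the Shannon sense.

Suppose instead that the capacity is at most $\log k$. Fix $N$, and put $a=k^N$, $b=(2n)^N$ and $q=16n^2$. Order the messages by decreasing probability, adding messages of probability zero so that there are more than $b$.

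A Hamming ball of radius $N/2$ in $\{1,\dots,q\}^N$ has at most $2^Nq^{N/2}$ points. Greedy selection therefore gives $b$ words with pairwise distances above $N/2$. The probability of more than $N/2$ erasures is at most $2^N(c/4n)^N=c^N/b$.

Assign these words to the first $b$ messages, and give the first $a$ messages distinct inputs of $I_k^{\otimes N}$. If at most $N/2$ symbols are erased, decode from $E$. Otherwise decode from $I_k^{\otimes N}$ among the first $a$ messages. The error probability is at most
$$c^N\pi(a+1)+\sum_{i>b}\pi(i). \tag{17}$$

Now take any code for $K^{\otimes N}$, and let $D_j$ be the sum of the conditional error probabilities of its first $j$ messages. Two of the first $a+1$ codewords share a possible output, so $D_j\ge c^N$ for $j>a$. The success probabilities sum to at most $n^N\le b-1$, so $D_j\ge j-b+1$. Consequently,
$$D_j\ge c^N\mathbf 1\{j>a\}+\max(j-b,0)\qquad\text{for all }j.$$
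Since $\pi$ is non-increasing, summation by parts shows that the error probability of this code is at least (17). ∎
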